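# The noise limit of wave-absorbing vehicular platoon control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how far the noise performance of the wave-absorbing platoon controller can be improved. We consider $N+1$ identical vehicles with two integrators in the open loop, a linear symmetric bidirectional controller that stabilizes platoons of every length, and white noise of intensity $\sigma^2$ in the distance measurements. Let $\tau$ be the delay of a wave per vehicle and $J$ the stationary mean squared error of the distances. We prove that $\tau J\ge\sigma^2(\ln^2N-14\ln N)/(2\pi^2)$, whatever the order of the local controller and however the two end vehicles are driven. As $N\to\infty$, the constant $1/(2\pi^2)$ is attained by two wave absorbers and an explicit local controller tuned to $N$. Its wave transfer function is rational, so the absorbers need no approximation, and the platoon accelerates without velocity overshoot. In contrast, a local controller independent of $N$ cannot make $\tau J$ grow more slowly than $\sqrt N$, and the best growth for a tuned controller of fixed order $r$ is $N^{1/(2r+1)}$.

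## 1. INTRODUCTION

### 1.1 Noise in vehicular platoons

A platoon whose vehicles measure only the distances to their neighbours damps its slow oscillations poorly. Noise entering at every vehicle therefore accumulates. For a ring with static symmetric feedback of relative positions and velocities, Bamieh et al. [2] showed that the variance of a single distance grows linearly with the number of vehicles. Disturbance amplification in a platoon with a leader was analysed in [3].

Tegling et al. [4] proved that one additional controller state, with gains independent of the platoon size, does not improve the scaling of coherence under relative measurements. Better scalings are available when every vehicle knows its absolute velocity error [4, 5]. Bounds independent of the length are known for a disturbance that enters only through the leader [6].

Bode integrals are a standard source of limitations in this field. They were used to prove string instability in [7] and [8], and a sensitivity integral for symmetric strings was derived in [9].

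### 1.2 Wave-based control

O'Connor [10] controlled lumped flexible structures by launching a wave from one end and absorbing it on its return. Martinec, Herman, Hurák and Šebek [1] carried this idea over to platoons. The wave description was later extended to non-identical agents [11] and to asymmetric controllers [12]. Asymmetric velocity coupling offers another way to shorten the transient [13].

The simulations in [1] show two benefits of absorption. The settling time grows linearly with the platoon length instead of quadratically. In a platoon of 20 vehicles with noisy sensors, the mean squared error of the distances falls about tenfold. The second effect was not analysed there. To our knowledge, its limit over all local controllers and all end controllers has not been determined since.

### 1.3 Objective of the paper

Our objective is to find this limit. A noise bound must be stated relative to the speed of the platoon's response, because slowing down every vehicle filters out more noise. We therefore study the product $\tau J$, which does not change when the dynamics are slowed down. For the model of Section 2, the contributions are as follows.

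a) The bound $\tau J\ge\sigma^2(\ln^2N-14\ln N)/(2\pi^2)$ holds for every stationary end control, even a nonlinear or noncausal one with full information. It also covers asymmetric controllers that do not amplify waves.

b) A local controller tuned to $N$, together with two finite-order absorbers, attains the leading constant.

c) If the velocities stay bounded during acceleration, the product of $J$ and the settling time has optimal order $N\ln^2N$. We find its constant exactly for two-sided absorption and within a factor of two for arbitrary end control.

d) For symmetric local controllers of fixed order $r$, the optimal order of $\tau J$ is $N^{1/(2r+1)}$.

The design in b) borrows from seismology. There, attenuation proportional to frequency is known to force logarithmic dispersion [14], and it is modelled by a broad spectrum of relaxation times [15].

Section 2 gives the model and Section 3 describes its waves. Section 4 proves the lower bounds, Section 5 constructs the controller, and Section 6 treats controllers of limited order. The longer derivations are in the four appendices.

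## 2. MODEL OF THE PLATOON

### 2.1 Local control

The vehicles are indexed by $n=0,\dots,N$, with $N\ge3$. Their positions $X_n$ and distances $D_n=X_n-X_{n+1}$ are deviations from steady cruising. As in [1], the in-platoon vehicles $n=1,\dots,N-1$ obey

$$X_n=P(s)U_n,\qquad U_n=C(s)\,(D_{n-1}-D_n+W_n).\tag{1}$$

Here $W_n$ is the net error of the distance sensors of vehicle $n$. The errors are uncorrelated white noises of intensity $\sigma^2$. With $M=PC$ and $\alpha=2+1/M$, equation (1) becomes

$$\alpha X_n=X_{n-1}+X_{n+1}+W_n.\tag{2}$$

We call the local controller *admissible* if

i) $K(s)=s^2M(s)$ is real, rational and proper, with $0<K(0)<\infty$;

ii) $1+\lambda M(s)\ne0$ for $\operatorname{Re}s\ge0$ and $0<\lambda<4$.

Condition i) provides the two integrators. Condition ii) is the usual condition for stability at every length [9]. The *order* $r$ is the McMillan degree of $K$. The PI controller of [1] gives $K=(k_{\rm p}s+k_{\rm i})/(s+\xi)$, so it has $r=1$.

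### 2.2 End control and performance

A *stationary end control* is any rule for moving vehicles $0$ and $N$ under which the distances and the noises are jointly wide-sense stationary. It may be nonlinear, use unlimited effort, and know the past and future of every noise. Its performance is

$$J=\frac1N\sum_{n=0}^{N-1}\mathbb E\,d_n(t)^2.\tag{3}$$

We also consider the noise-free *acceleration manoeuvre*. The platoon starts from equilibrium and the ends bring it to the velocity $v_{\rm ref}>0$. As in [1], the settling time $T$ is the time after which all velocities stay within $5\%$ of $v_{\rm ref}$.

## 3. WAVE TRANSFER FUNCTION

### 3.1 Delay and attenuation

By ii) and the open mapping theorem, $\alpha(s)\notin[-2,2]$ for $\operatorname{Re}s>0$. Hence $G+1/G=\alpha$ has a unique root with $|G|<1$ there. This root is the *wave transfer function*, denoted $G_1$ in [1]. It is analytic in the right half-plane and continuous up to the imaginary axis. It extends analytically to the origin, where

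$$G(s)=1-\tau s+O(s^2),\qquad \tau=K(0)^{-1/2}.$$

Thus a slow wave needs the time $\tau$ to pass one vehicle. We call $\tau$ the *delay* and $a(\omega)=-\ln|G(\jmath\omega)|\ge0$ the *attenuation*.

For a bounded analytic function, $\ln|G|$ is at most the Poisson integral of its boundary values [16, Ch. II]. At a real point $s_0>0$ this reads

$$\int_0^\infty\frac{a(\omega)}{s_0^2+\omega^2}\,d\omega\le\frac\pi2\cdot\frac{-\ln|G(s_0)|}{s_0}.\tag{4}$$

Letting $s_0\downarrow0$ gives the Bode inequality

$$\int_0^\infty\frac{a(\omega)}{\omega^2}\,d\omega\le\frac{\pi\tau}{2}.\tag{5}$$

### 3.2 Asymmetric controllers

The main lower bound also applies to

$$X_n=M_{\rm f}(D_{n-1}+W_n^{\rm f})-M_{\rm r}(D_n+W_n^{\rm r}),$$

where $M_{\rm f},M_{\rm r}$ are nonzero real rational functions. The sensor noises are uncorrelated, each with intensity $\sigma^2/2$. The forward and backward wave transfer functions of [12] satisfy

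$$M_{\rm r}G_+^2-(1+M_{\rm f}+M_{\rm r})G_++M_{\rm f}=0,\qquad M_{\rm f}G_-=M_{\rm r}G_+.$$

Multiplying the vehicle equation by $G_+/M_{\rm f}$ gives

$$(1+G_+G_-)X_n-G_+X_{n-1}-G_-X_{n+1}=E_n,\qquad E_n=G_+W_n^{\rm f}-G_-W_n^{\rm r}.\tag{6}$$

We call such a controller admissible under two conditions. First, $G_\pm$ are analytic and bounded by one for $\operatorname{Re}s>0$, and real for real $s$; this is the local string stability of [12]. Second, $G_+G_-=1-2\tau s+o(s)$ as $s\downarrow0$, for some $\tau>0$.

Put $a_\pm=-\ln|G_\pm(\jmath\omega)|$ and $a=(a_++a_-)/2$. The argument above, applied to $G_+G_-$, again gives (5). The symmetric model is the case $G_\pm=G$.

### 3.3 Two-sided wave absorber

With sensor noises $W_0,W_N$ of intensity $\sigma^2$ added, the two-sided wave-absorbing controller of [1] is

$$X_0=G(X_1+W_0)+(1-G^2)X_{\rm ref},\qquad X_N=G(X_{N-1}+W_N)+(1-G^2)X_{\rm ref}.\tag{7}$$

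The reference is zero in cruising and $X_{\rm ref}=v_{\rm ref}/(2s^2)$ in the acceleration manoeuvre. Substitution shows that (2) and (7) are solved by

$$X_n=(G^n+G^{N-n})X_{\rm ref}+\sum_{l=0}^N\frac{G^{|n-l|+1}}{1-G^2}\,W_l.\tag{8}$$

The transfer function from $W_l$ to $D_n$ is therefore $G^{n-l+1}/(1+G)$ for $n\ge l$, and $-G^{l-n}/(1+G)$ for $n<l$. Provided that $1+G$ does not vanish on the imaginary axis,

$$J=\frac{\sigma^2}{\pi}\int_0^\infty\Phi\,d\omega,\qquad \Phi=\frac{2}{|1+G|^2}\sum_{k=1}^N\frac{N+1-k}{N}\,|G|^{2k}.\tag{9}$$

In particular,

$$\Phi\le\frac{2|G|^2}{|1+G|^2}\min\Big\{N,\frac1{1-|G|^2}\Big\}.\tag{10}$$

## 4. LIMITS OF CONTROL ON PLATOON ENDS

### 4.1 Noise and delay

The next lemma, derived in Appendix A, says that all possible action of the ends is worth no more than an extra attenuation of order $1/N$ per vehicle.

**Lemma 1.** *For every admissible local controller, symmetric or asymmetric, and every stationary end control,*

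$$J\ge\frac{\sigma^2}{4\pi}\int_0^\infty\Big[\frac1{a(\omega)+100/N}-2\Big]_+d\omega.\tag{11}$$

A small $J$ thus needs a large attenuation, while (5) limits the attenuation by the delay.

**Theorem 1.** *Under the assumptions of Lemma 1,*

$$\tau J\ge\frac{\sigma^2}{2\pi^2}\big(\ln^2N-14\ln N\big).\tag{12}$$

*Proof.* Let $\ell=\ln N$. We may assume $\ell>14$. Put $y=a+100/N$ and $I=[100\ell/(N\tau),\ \ell/\tau]$. By (5),

$$\int_I\frac{y}{\omega^2}\,d\omega\le\frac{\pi\tau}2+\frac\tau\ell.$$

Since $\int_Id\omega/\omega=\ell-\ln100$, the Cauchy–Schwarz inequality gives

$$\int_I\frac{d\omega}{y}\ge\frac{(\ell-\ln100)^2}{\pi\tau/2+\tau/\ell}\ge\frac{2}{\pi\tau}(\ell^2-10\ell).\tag{13}$$

The length of $I$ is less than $\ell/\tau$. Hence (11) yields $\tau J\ge\sigma^2(\ell^2-10\ell-\pi\ell)/(2\pi^2)$. ∎

### 4.2 Noise and settling time

The delay describes only the zero-frequency limit, so a platoon might have a large $\tau$ and still settle quickly. The next result shows that this does not avoid the limitation.

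**Theorem 2.** *Fix $\Lambda\ge1$. Consider any admissible symmetric controller, possibly depending on $N$, and any stationary end control. Suppose that $|v_n(t)|\le\Lambda v_{\rm ref}$ for all $n$ and $t$ during the acceleration manoeuvre. Then, uniformly over these choices as $N\to\infty$,*

$$TJ\ge(1-o(1))\,\frac{\sigma^2}{4\pi^2}\,N\ln^2N.\tag{14}$$

*For the two-sided absorber (7), the bound holds with $2\pi^2$ in place of $4\pi^2$.*

*Proof.* We use the following consequence of the theorem on bounded moments [17]. If the Laplace transform $F$ of $f\in L^\infty(0,\infty)$ is $O(e^{-bx})$ as $x\to+\infty$, then $f=0$ almost everywhere on $(0,b)$.

Fix $\eta>0$. Let $\mathcal F$ be the set of functions with $|f|\le2\Lambda+1$ on $(0,\infty)$ and $f\ge1/2$ on $(1,\infty)$. By the quoted result, each $f\in\mathcal F$ satisfies

$$|F(x)|>e^{-(1+\eta)x}\tag{15}$$

for some $x\ge2\Lambda$. For fixed $x$, condition (15) is weak-\* open, and $\mathcal F$ is weak-\* compact. Hence $x$ can always be chosen in an interval $[2\Lambda,S]$, where $S$ depends only on $\eta$ and $\Lambda$.

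Take $v_{\rm ref}=1$. Without noise, (2) gives the velocities

$$V_n=\frac{G^n(1-G^{2N-2n})V_0+G^{N-n}(1-G^{2n})V_N}{1-G^{2N}}.$$

For real $s>0$ we have $-1<G<1$. With $n=\lfloor N/2\rfloor$ it follows that $|V_n|\le2\Lambda|G|^n/s$. Applying (15) to $f(t)=v_n(Tt)$ gives

$$|G(x/T)|^n\ge e^{-(1+\eta)x}.\tag{16}$$

For the absorber, use $f(t)=2v_0(Tt)-1$ instead. By (8), $F(x)=G(x/T)^N/x$, so (16) holds with $n=N$.

Put $s_0=x/T$ and $\tau_0=(1+\eta)T/n$. Then $-\ln|G(s_0)|\le\tau_0s_0$ and $s_0\le3(1+\eta)S/(N\tau_0)$. Define $I$ as in Theorem 1, with $\tau_0$ in place of $\tau$. On $I$ we have $s_0/\omega=O(1/\ln N)$, so (4) gives

$$\int_I\frac{a}{\omega^2}\,d\omega\le(1+o(1))\frac{\pi\tau_0}{2}.$$

The proof of Theorem 1 now yields $\tau_0J\ge(1-o(1))\sigma^2\ln^2N/(2\pi^2)$. Since $\eta$ is arbitrary, both claims follow. ∎

## 5. ASYMPTOTICALLY OPTIMAL WAVE-ABSORBING CONTROLLER

### 5.1 A rational wave transfer function

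In [1] the local controller is chosen first. The resulting $G$ contains a square root and has to be approximated. We reverse this order: we choose a rational $G$ and set

$$M=\frac{G}{(1-G)^2},\qquad C=\frac MP.\tag{17}$$

Assume that $P$ is rational with relative degree $\nu\ge2$. Assume also that its zeros and poles lie in the open left half-plane, except for at most two poles at the origin. This includes the model $P=1/(s^2+\xi s)$ of [1].

Equality in the Cauchy–Schwarz step (13) requires attenuation proportional to frequency. To obtain it, choose an integer $m\ge\ln N$, put $h=(\ln N)/m\le1$, and define

$$G(s)=\frac{H(s)}{(1+\mu s)^{\nu-1}},\qquad H(s)=\sum_{k=0}^m\frac{p_k}{1+\mu e^{kh}s},\qquad p_k=\frac{e^{-kh}}{\sum_{l=0}^me^{-lh}}.\tag{18}$$

The time constants run geometrically from $\mu$ to $N\mu$, and every term of $H$ contributes the same delay. Since $p_0=(1-e^{-h})/(1-e^{-h}/N)$, the number $\rho=p_0/h$ lies in $[1/2,3/2]$. The delay is

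$$\tau=\mu\big((m+1)p_0+\nu-1\big)=\rho\mu\,(\ln N+O(1)).\tag{19}$$

Any prescribed $\tau$ is obtained by choosing $\mu>0$.

**Theorem 3.** *The controller (17)–(18) is admissible, and its wave transfer function has degree $m+\nu$. With the absorbers (7) it has the following properties for large $N$, where the $O$-terms depend only on $\nu$.*

*i) All closed-loop poles lie in the open left half-plane, except for a simple pole at the origin that represents a common translation. The transfer functions from $X_{\rm ref}$ to $X_n$ have $H_\infty$ norm at most $2$.*

*ii) In the acceleration manoeuvre, every velocity increases monotonically to $v_{\rm ref}$, and $T\le N\tau\,(1+O(1/\ln N))$.*

*iii) With $\delta=5\exp(-\pi^2m/\ln N)$,*

$$\tau J\le\frac{\sigma^2}{2\pi^2(1-\delta)}\big(\ln^2N+O(\ln N)\big).\tag{20}$$

Parts i) and ii) are proved below, and part iii) in Appendix B.

Already $m=\lceil\ln N\rceil$ gives $1/(1-\delta)<1.0003$. Taking $m=\lceil\ln N\ln\ln N\rceil$ and using Theorem 1, we obtain the main result:

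$$\boxed{\ \inf\ \tau J=\frac{\sigma^2}{2\pi^2}\big(\ln^2N+O(\ln N)\big).\ }\tag{21}$$

The infimum is over all admissible local controllers and all stationary end controls. The same design has $TJ=(1+o(1))\sigma^2N\ln^2N/(2\pi^2)$, which matches the absorber bound in Theorem 2.

### 5.2 Asymptotic and string stability

Each first-order lag in (18) has modulus less than one for $\operatorname{Re}s\ge0$, $s\ne0$. The same therefore holds for $G$. Equation (17) gives $\alpha=G+1/G$, so $\alpha\notin[-2,2]$ at these points. Also $s^2M$ is proper and tends to $1/\tau^2$ at the origin. Hence the controller is admissible and $G$ is its wave transfer function. The controller $C$ is proper and cancels only stable poles and zeros of $P$.

Write $G=g_1/g_2$ with coprime polynomials. After (7) is divided by $G$, the system (2), (7) is tridiagonal, with diagonal $(1/G,\alpha,\dots,\alpha,1/G)$ and off-diagonal entries $-1$. Gaussian elimination gives $N$ pivots equal to $1/G$ and a last pivot $1/G-G$.

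Multiplying the inner rows by $g_1g_2$ and the end rows by $g_1$ clears the denominators. The characteristic polynomial is therefore

$$g_2^{2N-2}\,(g_2^2-g_1^2).$$

Its only root in the closed right half-plane is the simple root $s=0$. The norm bound follows from (8). This proves i).

### 5.3 Acceleration to the reference velocity

The function $G$ is the Laplace transform of a probability density on $[0,\infty)$. Its mean is $\tau$, and its variance is at most

$$2\mu^2\sum_{k=0}^mp_ke^{2kh}+(\nu-1)\mu^2=(2N+\nu-1)\mu^2.$$

Let $S_n$ be the sum of $n$ independent variables with this density. By (8),

$$v_n(t)=\frac{v_{\rm ref}}2\big(\Pr\{S_n\le t\}+\Pr\{S_{N-n}\le t\}\big)\ge v_{\rm ref}\Pr\{S_N\le t\}.$$

Thus the velocities increase monotonically to $v_{\rm ref}$. Chebyshev's inequality gives $T\le N\tau+\mu\sqrt{20N(2N+\nu)}$. Together with (19), this proves ii).

The corner frequency $1/\mu$ is of order $(\ln N)/\tau$. If it must stay fixed, the design gives $J=O(\ln N)$ and $T=O(N\ln N)$. Since $\Phi$ in (9) increases with $N$, a design made for one length serves every shorter platoon with no larger $J$.

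## 6. CONTROLLERS OF LIMITED ORDER

### 6.1 A controller independent of the platoon length

For a fixed admissible symmetric controller, $a(\omega)$ is even and analytic near zero, so $a=O(\omega^2)$. Restricting (11) to $\omega\le N^{-1/2}$ gives $J\ge c\sqrt N$ for large $N$. The constant $c>0$ does not depend on the end control.

The design of [1] attains this order. For its PI controller with $k_{\rm p}\xi>k_{\rm i}$, the number $\alpha(\jmath\omega)$ is not real for $\omega\ne0$. Hence $|G(\jmath\omega)|<1$ there, while near zero

$$a(\omega)=\gamma\omega^2+O(\omega^4),\qquad\gamma=\frac\tau2\Big(\frac{k_{\rm p}}{k_{\rm i}}-\frac1\xi\Big).$$

By Laplace's method, $\int_{\mathbb R}|G|^{2k}|1+G|^{-2}d\omega\sim\frac14\sqrt{\pi/(2k\gamma)}$ as $k\to\infty$. Summing in (9) gives

$$J\sim\frac{\sigma^2\sqrt N}{3\sqrt{2\pi\gamma}}.\tag{22}$$

A better growth rate than that of [1] therefore requires a change of the local controller.

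### 6.2 A controller tuned to the platoon length

**Theorem 4.** *There are absolute constants $c_0$ and $N_0$ such that, for $N\ge N_0$ and $r\ge1$, every admissible symmetric controller of order at most $r$ and every stationary end control satisfy*

$$\tau J\ge\sigma^2(2r)^{-c_0}N^{1/(2r+1)}.\tag{23}$$

*Conversely, let $Q=N^{1/(2r+1)}$ and $z_i=Q^{2i}/N$. The controller given by*

$$K(s)=1+\sum_{i=1}^{r-1}\frac{s}{s+z_i}+\frac{Q^2s}{s+Q}\tag{24}$$

*is admissible, has order $r$ and has $\tau=1$. With the exact absorbers (7), it gives $J\le c_r\sigma^2N^{1/(2r+1)}$, where $c_r$ depends only on $r$.*

The two parts are derived in Appendices C and D. By (23), polylogarithmic growth of $\tau J$ requires an order of at least a constant times $\ln N/\ln\ln N$. The controller of Section 5 with $m=\lceil\ln N\rceil$ has order $O(\ln N)$, which is minimal up to a factor of order $\ln\ln N$.

**Table 1.** Best growth of $\tau J/\sigma^2$ over all stationary end controls. Two wave absorbers attain each entry.

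| Symmetric local controller | Best growth |
|---|---|
| Independent of $N$ | order $N^{1/2}$ |
| Order $1$, tuned to $N$ | order $N^{1/3}$ |
| Fixed order $r$, tuned to $N$ | order $N^{1/(2r+1)}$ |
| Any order, tuned to $N$ | $\ln^2N/(2\pi^2)+O(\ln N)$ |

## 7. CONCLUSIONS

For admissible bidirectional controllers, the best product of wave delay and mean squared distance error is asymptotic to $\sigma^2\ln^2N/(2\pi^2)$. Wave absorbers attain this value. Giving the end vehicles more information or more effort cannot improve the leading term. The improvement over [1], from $\sqrt N$ to $\ln^2N$, comes from a local controller that attenuates waves in proportion to their frequency over a wide band.

The results concern identical linear vehicles with white sensor noise and no saturation. They are asymptotic: (12) is informative only for $\ln N>14$, and we make no claim about the gain for a few tens of vehicles. The common drift of the platoon observed in [1] remains. The factor of two in Theorem 2 between arbitrary end control and absorption is not resolved here.

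## Appendix A. Proof of Lemma 1

**Reduction to one frequency.** The noises $E_1,\dots,E_{N-1}$ in (6) are uncorrelated. Each has spectral density $\sigma^2(|G_+|^2+|G_-|^2)/2\ge\sigma^2|G_+G_-|$. Subtracting consecutive equations (6) gives $LD=\Delta E$. Here $L$ is the $(N-2)\times N$ band matrix with rows $(-G_+,\,1+G_+G_-,\,-G_-)$, and $\Delta$ is the $(N-2)\times(N-1)$ band matrix with rows $(1,-1)$.

Project the distances orthogonally onto the closed linear span of all past and future values of $E$. This does not increase their mean squares and preserves the linear equations. By joint stationarity, the projection is the output of a possibly noncausal filter $\Gamma(\omega)$ driven by $E$. Hence $L\Gamma=\Delta$ for almost every $\omega$. At almost every $\omega$ we also have $G_\pm\ne0$, so $L$ has full row rank. Therefore

$$J\ge\frac{\sigma^2}{\pi N}\int_0^\infty\Psi\,d\omega,\qquad \Psi=|G_+G_-|\min_{L\Gamma=\Delta}\|\Gamma\|_F^2=\operatorname{tr}\,\Delta^*\Big(\frac{LL^*}{|G_+G_-|}\Big)^{-1}\Delta.$$

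It suffices to show that $\Psi/N\ge(1-2y)/(4y)$ whenever $y=a+100/N<1/2$.

**Monotonicity.** The matrix $LL^*/|G_+G_-|$ is Toeplitz, with symbol

$$4\big(\cosh a_+-\cos(\varphi-\arg G_+)\big)\big(\cosh a_--\cos(\varphi+\arg G_-)\big).$$

For fixed arguments of $G_\pm$, the symbol increases with $a_\pm$, so $\Psi$ does not increase. We may therefore multiply $G_\pm$ by $e^{-50/N}$. From now on $|G_\pm|=e^{-b_\pm}$, where $b_\pm=a_\pm+50/N\in[50/N,1]$.

**A particular solution.** The response of an infinite platoon solves $L\Gamma=\Delta$. For $0\le n\le N-1$ and $1\le l\le N-1$ it is

$$\Gamma^0_{nl}=\frac1{1-G_+G_-}\begin{cases}(1-G_+)\,G_+^{\,n-l},&n\ge l,\\-(1-G_-)\,G_-^{\,l-n-1},&n<l.\end{cases}$$

Put $\beta_\pm=|1-G_\pm|/|1-G_+G_-|$. The identity $1-G_+G_-=(1-G_+)+G_+(1-G_-)$ shows that $\beta_++\beta_-\ge1$. Summing along the diagonals gives

$$\|\Gamma^0\|_F^2\ge\sum_\pm\beta_\pm^2\sum_{k\ge0}(N-1-k)e^{-2kb_\pm}\ge\sum_\pm\beta_\pm^2\Big(\frac N{2b_\pm}-\frac{1.5}{b_\pm^2}\Big).$$

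For the operator norm,

$$\|\Gamma^0\|^2\le\Big(\sum_\pm\frac{\beta_\pm}{1-e^{-b_\pm}}\Big)^2\le5.5\sum_\pm\frac{\beta_\pm^2}{b_\pm^2}.$$

**Effect of the ends.** The minimizer is obtained by subtracting from $\Gamma^0$ its orthogonal projection onto $\ker L$. This kernel has dimension two, so

$$\min\|\Gamma\|_F^2\ge\|\Gamma^0\|_F^2-2\|\Gamma^0\|^2\ge\sum_\pm\frac{N\beta_\pm^2}{2b_\pm}\Big(1-\frac{25}{Nb_\pm}\Big)\ge\frac N2\sum_\pm\frac{\beta_\pm^2}{b_\pm+50/N}.$$

The last step uses $(1-x)(1+2x)\ge1$ for $0\le x\le1/2$. The two denominators add up to $2y$. By Cauchy–Schwarz and $\beta_++\beta_-\ge1$, the right-hand side is at least $N/(4y)$. Finally, $|G_+G_-|\ge e^{-2y}\ge1-2y$. ∎

## Appendix B. Proof of Theorem 3 iii)

Put $x=\mu\omega$, and evaluate $G$ and $H$ at $\jmath\omega$. All constants depend only on $\nu$. With $\phi(u)=1/(2\cosh u)$,

$$1-\operatorname{Re}H=\sum_{k=0}^mp_k\frac{x^2e^{2kh}}{1+x^2e^{2kh}}=\rho x\cdot h\sum_{k=0}^m\phi(kh+\ln x).$$

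The Fourier transform of $\phi$ is $(\pi/2)/\cosh(\pi\zeta/2)$. Poisson summation therefore gives, for every $u$,

$$h\sum_{k\in\mathbb Z}\phi(kh+u)\ge\frac\pi2\Big(1-\sum_{q\ge1}\frac2{\cosh(\pi^2q/h)}\Big)\ge\frac\pi2(1-\delta).$$

Take $u=\ln x$ and use $\phi(u)\le e^{-|u|}$. The terms with $k<0$ contribute at most $x$, and those with $k>m$ at most $1/(Nx)$. Thus

$$1-\operatorname{Re}H\ge\rho x\Big(\frac\pi2(1-\delta)-x-\frac1{Nx}\Big).$$

For $x\le1$ we also have

$$|1-H|\le p_0\sum_{k\ge0}\min\{e^{-kh},x\}\le\rho x\Big(2+\ln\frac1x\Big).$$

Hence $|1-H|^2=O(x^{3/2})$ and $|1-G|\le|1-H|+(\nu-1)x=O(\sqrt x)$. Moreover,

$$1-|G|^2\ge1-|H|^2=2(1-\operatorname{Re}H)-|1-H|^2.$$

These estimates give constants $c_1,c_2,c_3>0$ such that, for $c_2/N\le x\le c_3$,

$$|1+G|^2(1-|G|^2)\ge4\pi\rho(1-\delta)\,x\Big(1-c_1\sqrt x-\frac{c_1}{Nx}\Big).$$

We choose $c_2$ large and $c_3$ small, so that the last bracket is at least $1/2$ on this interval and $|1+G|\ge1$ for all $x\le c_3$. By (10),

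$$\int_{c_2/N}^{c_3}\Phi\,dx\le\frac1{2\pi\rho(1-\delta)}\int_{c_2/N}^{c_3}\Big(1+2c_1\sqrt x+\frac{2c_1}{Nx}\Big)\frac{dx}x=\frac{\ln N+O(1)}{2\pi\rho(1-\delta)}.$$

For $x<c_2/N$ we have $\Phi\le2N$. For $x>c_3$, the bound $|G|^2\le1/(1+x^2)$ gives $\Phi=O(x^{-2})$. Both ranges contribute $O(1)$ to the integral. By (9),

$$J\le\frac{\sigma^2(\ln N+O(1))}{2\pi^2\rho\mu(1-\delta)}.$$

Multiplication by (19) gives (20). ∎

## Appendix C. Proof of the lower bound in Theorem 4

Rescale time and distance so that $\tau=\sigma=1$. By Theorem 1, we can choose $N_0\ge2500$ so that $J\ge1$. If $a\le0.21$ on $[\omega,2\omega]$, then Lemma 1 gives

$$8\pi J\ge\frac{\omega}{\max_{[\omega,2\omega]}a+100/N}.\tag{C.1}$$

**A monotone function.** The function $Y=(1-G)/(1+G)$ maps the right half-plane into itself. The Schwarz–Pick lemma gives $s|Y'(s)|\le Y(s)$ for $s>0$. Hence $\kappa(s)=s/(2Y(s))$ is nondecreasing, and $\kappa(0+)=1$. Direct computation gives

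$$K=\kappa^2(1-Y^2),\qquad Z:=\frac1M=\frac{4Y^2}{1-Y^2}.$$

Since $Y(0)=0$ and $Y(\infty)=1$, there is a first $\Omega>0$ with $Y(\Omega)=1/20$. Then $\kappa(\Omega)=10\Omega$. On $(0,\Omega]$ we have $0.99\kappa^2\le K\le\kappa^2$ and $Z\le4/399$.

**Division of the frequency axis.** Call the moduli of the zeros and poles of $K$ *corners*. They cut $(0,\Omega)$ into at most $2r+1$ pieces $(u,v)$. Lengths of sets below are measured with $d\omega/\omega$.

Put $B=100r$. Expanding each factor of $K$ gives, for $Bu\le|s|\le v/B$,

$$K(s)=K_0s^q(1+\varepsilon(s)),\qquad|\varepsilon(s)|\le3r\max\Big\{\frac u{|s|},\frac{|s|}v\Big\}\le0.03.\tag{C.2}$$

Here $K_0$ is real, and $q$ is the number of zeros minus the number of poles of modulus at most $u$. If no corner exceeds $u$, both the term $|s|/v$ and the restriction $|s|\le v/B$ can be dropped.

Call a piece *long* if $v\ge4B^2u$, and *flat* if it is long and $q=0$. The first piece is flat. On a long piece $K_0>0$, because $K>0$ on $(0,\Omega]$.

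On any later long piece, compare (C.2) at $s=Bu$ and $s=v/B$. The monotonicity of $\kappa$ excludes $q<0$. For $q\ge1$ the comparison gives

$$\frac vu\le4B^2\,\frac{\kappa(v)^2}{\kappa(u)^2}.$$

This inequality is also true for pieces that are not long. The non-flat pieces therefore have total length at most

$$2\ln(10\Omega)+2r\ln(4B^2).\tag{C.3}$$

**Attenuation on long pieces.** Let $Bu\le\omega\le v/B$. By (C.2), $|Z(\jmath\omega)|\le(1.03/0.97)Z(\omega)<0.011$. We have $a=2|\operatorname{Re}\operatorname{arsinh}(\sqrt Z/2)|$. In the disc of radius $1/2$, arsinh preserves the imaginary axis and its derivative has modulus less than $2$. Therefore

$$a\le2\,\big|\operatorname{Re}\sqrt{Z(\jmath\omega)}\big|\le0.21.\tag{C.4}$$

The highest long piece has $v\ge\Omega(4B^2)^{-2r}$. Applying (C.1) at $\omega=v/(2B)$ gives

$$\ln\Omega\le\ln J+O(r\ln B).\tag{C.5}$$

**Lengths of the flat pieces.** On a flat piece, $K_0\ge0.96$ and $\sqrt Z=\pm\jmath\omega K_0^{-1/2}(1+\varepsilon)^{-1/2}$. For $Bu\le\omega\le v/(2B)$, equations (C.2) and (C.4) give

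$$\max_{[\omega,2\omega]}a\le24r\,\omega K_0^{-1/2}\max\{u/\omega,\ \omega/v\}.$$

If also $\omega\ge\omega_0:=1600\pi J/N$, then (C.1) forces this maximum to be at least $\omega/(16\pi J)$. Hence

$$\min\{\omega/u,\ v/\omega\}\le13BJ/\sqrt{K_0}.\tag{C.6}$$

Elsewhere in the piece, the minimum in (C.6) is at most $2B$. The part of a flat piece above $\omega_0$ therefore has length at most $2\ln J+O(\ln B)$.

This improves in two cases.

- For the first piece, $u=0$, so the length is at most $\ln J+O(\ln B)$.
- For a piece above all corners, (C.2) holds at $s=\Omega$ and gives $K_0\ge\Omega^2$. The term $v/\omega$ also drops out of (C.6). The length is then at most $\ln^+(J/\Omega)+O(\ln B)$.

**Counting.** Each flat piece has equally many zeros and poles below it. This number lies in $\{0,\dots,r\}$ and differs from piece to piece. The value $0$ belongs to the first piece, and the value $r$ can belong only to a piece above all corners. At most $r-1$ other flat pieces remain.

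Adding their lengths to (C.3) gives

$$\ln\frac\Omega{\omega_0}\le2\ln\Omega+(2r-1)\ln J+\ln^+\frac J\Omega+O(r\ln B).$$

This also holds when $\omega_0\ge\Omega$, since every length bound is nonnegative. Substituting $\omega_0$ and using (C.5), we obtain

$$\ln N\le2r\ln J+\ln\max\{J,\Omega\}+O(r\ln B)\le(2r+1)\ln J+O(r\ln B).$$

All implied constants are absolute, so this is (23). ∎

## Appendix D. Proof of the upper bound in Theorem 4

For (24), $\operatorname{Re}(K(s)/s)>0$ whenever $\operatorname{Re}s\ge0$ and $s\ne0$. Hence $s+\lambda K/s\ne0$ for every $\lambda>0$. This gives admissibility, and the case $\lambda=4$ gives $G\ne-1$.

Write $G(\jmath\omega)=e^{-a-\jmath\psi}$ and $Z=\alpha-2=-\omega^2/K$. Then

$$|Z+4|=\frac{|1+G|^2}{|G|},\qquad|\operatorname{Im}Z|=2\sinh a\,|\sin\psi|,\qquad|Z|\ge4\sin^2\frac\psi2\ge\sin^2\psi.$$

Inequality (10) therefore implies

$$\Phi\le\frac2{|Z+4|}\min\Big\{N,\ \frac{\min\{1,|Z|^{1/2}\}}{|\operatorname{Im}Z|}\Big\}.$$

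We also have

$$\operatorname{Im}K=\sum_{i=1}^{r-1}\frac{\omega z_i}{\omega^2+z_i^2}+\frac{Q^3\omega}{\omega^2+Q^2}.$$

Below, $\lesssim$ and $\asymp$ hide constants depending only on $r$. Note that $z_r=1/Q$.

*Low frequencies, $\omega\le1/Q$.* Here $1\le|K|\le r+1$ and $|Z+4|\ge3$, so $\Phi\lesssim\min\{N,1/(\omega\operatorname{Im}K)\}$. On $[0,z_1]$ we have $\operatorname{Im}K\ge\omega/(2z_1)$, so the integral of $\Phi$ is $\lesssim\sqrt{Nz_1}=Q$. On $[z_i,z_{i+1}]$ we have $\operatorname{Im}K\ge(z_i/\omega+\omega/z_{i+1})/2$, so the integral is $\lesssim\sqrt{z_{i+1}/z_i}=Q$.

*Middle frequencies, $1/Q\le\omega\le Q$.* Here $|K|\asymp\operatorname{Im}K\asymp Q\omega$. Thus $|Z|\asymp|\operatorname{Im}Z|\asymp\omega/Q$, and $|Z+4|\ge4|\operatorname{Im}Z|/|Z|\gtrsim1$. It follows that $\Phi\lesssim\sqrt{Q/\omega}$, whose integral is $\lesssim Q$.

*High frequencies, $\omega\ge Q$.* Here $|K|\lesssim Q^2$ and $\operatorname{Im}K\ge Q^3/(2\omega)$. Thus $|Z+4|\ge|\operatorname{Im}Z|\gtrsim\omega/Q$. It follows that $\Phi\lesssim Q^2/\omega^2$, whose integral is $\lesssim Q$.

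By (9), $J\lesssim\sigma^2Q$. ∎
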